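# COMPARING MONOTONE FAILURE RATES BY REFLECTION: LIKELIHOOD RATIO INTERVALS WITHOUT A PIVOT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct likelihood ratio confidence intervals for ratios, and other log-linear contrasts, of monotone failure rates at fixed points, from independent right-censored samples. Each sample is folded at its point, and the critical value is found by redrawing the gaps between the folded failures. There is no bandwidth, nuisance estimate or sample splitting. If each hazard departs from its value like a signed power of unknown order, the intervals are asymptotically exact and shrink at the rate of the maximum likelihood estimator. A fixed stopping rule extends this to points inside a constant stretch. For hazards with nonzero Lipschitz derivatives, regular censoring and sample sizes of order $n$, the coverage error is $O(n^{-2/3})$ up to logarithms. Over the same class, tabulated one-sample critical values have worst-case error at least of order $n^{-1/3}$ at some levels. Under standard local conditions, the first-order result extends to other Grenander-type estimators.

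*Key words and phrases:* Behrens–Fisher problem, conditional inference, coverage accuracy, cube root asymptotics, hazard ratio, total time on test.

## 1. Introduction

Lifetime studies are usually comparative. An engineer wants to know how much faster one design fails than another at a given age, and an epidemiologist wants to know how much an exposure raises the risk at that age. Each hazard may be known to increase or decrease, although nothing is known about the shape of their ratio.

For a single monotone hazard, Banerjee (2008) showed that the likelihood ratio statistic at a point is an asymptotic pivot. Its inversion requires neither smoothing nor estimates of nuisance parameters. The application in that paper, however, compares the risk of schizophrenia in two groups, and the method could only supply two sets of intervals to be read side by side.

The obstacle is the one familiar from the Behrens–Fisher problem. Brownian scaling removes one unknown scale. With two samples the ratio of two scales remains, and it involves the derivatives of the hazards. A second obstacle is present even with one sample: the pivot is derived for a nonzero derivative, and the limit problem changes where the hazard levels off.

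In this paper we overcome both obstacles by conditioning. Near a point of a smooth monotone hazard, the excess risk on one side matches the deficit on the other to leading order. When the two sides are folded together, the shape cancels and the failures form a nearly homogeneous Poisson process. What the data say about the shape is left in the record of the side from which each failure came. We hold that record fixed and resample the rest.

## 2. Background

Let $W$ be two-sided Brownian motion, and let $g$ be the slope of the greatest convex minorant of $W(s)+s^2$. Let $g^0$ be the corresponding slope constrained to be nonpositive to the left of 0 and nonnegative to the right. The pivot of Banerjee and Wellner (2001) and Banerjee (2008) is
$$\mathbb D=\int\{g^2-(g^0)^2\}.$$
If a monotone function departs from its value like $\mathrm{sgn}(t)|t|^\beta$, the isotonic estimator converges at rate $n^{-\beta/(2\beta+1)}$, and the parabola is replaced by $|s|^{1+\beta}$ (Wright (1981)).

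Several approaches to inference are available.

- The ordinary bootstrap is inconsistent (Kosorok (2008); Sen, Banerjee and Woodroofe (2010)). Cattaneo, Jansson and Nagasawa (2024) repair it for unknown integer $\beta$, using numerical derivatives and an upper bound on $\beta$.
- The self-normalized pivot of Deng, Han and Zhang (2021) needs no tuning, but its critical values depend on $\beta$.
- The procedures of Dümbgen (2003) and Cai, Low and Xia (2013) are valid for all monotone regression functions, and are conservative.
- Closest in aim are Mallick, Sarkar and Kuchibhotla (2023), who use the symmetry of Wright's limits to justify the convex hull method of Kuchibhotla, Balakrishnan and Wasserman (2024). That method needs no knowledge of $\beta$, can be applied to contrasts, and has coverage error quadratic in the median bias. It splits the data at random into batches and gives no critical value for a full-sample statistic. It also needs median unbiasedness, which fails off centre in a constant stretch.

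On accuracy, Han and Kato (2022) proved a Berry–Esseen bound of order $n^{-1/3}$, up to logarithms, for the isotonic regression estimator.

Our method calibrates the likelihood ratio itself. The conditioning is of the classical kind (Lehmann and Romano (2005, Chapter 4)). That resampling can be valid although its limit law is random is known from Canay, Romano and Shaikh (2017) and Cavaliere and Georgiev (2020). Contrasts between the two sides of the point also appear in Cai, Low and Xia (2013), where they select a window.

Section 3 describes the method and states the results for hazards. Section 4 treats other monotone functions, Section 5 discusses limitations, and the Appendix contains the proofs. We first record the Gaussian fact behind the method, which also shows that the conditioning is forced.

**Lemma 2.1.** *Let $X(s)=\theta s+\int_0^sf+W(s)$ on $[-1,1]$, with $f$ odd. Let $X^e$ and $X^o$ be the even and odd parts of $X$, restricted to $[0,1]$.*

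(a) *The process $\sqrt2\{X^o(s)-\theta s\}$ is a standard Brownian motion independent of $X^e$.*

(b) *A test $\phi$ of $\theta=0$ has rejection probability $\alpha$ for every odd polynomial $f$ with nonnegative coefficients if and only if $E(\phi\mid X^e)=\alpha$ almost surely when $\theta=0$.*

**Proof.** Part (a) is a covariance computation, and it gives sufficiency in (b). Conversely, the size condition says that, under $\theta=0$ and $f=0$,
$$E\Big[\{E(\phi\mid X^e)-\alpha\}\exp\Big(2\int_0^1 p\,dX^e\Big)\Big]=0$$
for each such polynomial $p$. By analyticity in the coefficients, this holds for all odd polynomials. These are dense in $L_2[0,1]$, so the exponentials are total among square integrable functions of $X^e$. ∎

## 3. The Reflection Method

**The model with right censoring.** Consider first one sample of $n$ i.i.d. lifetimes with hazard $\lambda$, subject to independent i.i.d. right censoring. Let $\bar H$ be the survival function of the observed times and $Y(t)$ the number at risk. For the point of interest $t_0$, define the signed total time on test
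$$G(t)=\int_{t_0}^tY(u)\,du .$$

Retain the observed failure times $T$ with $|G(T)|\le\min\{-G(0),G(\infty)\}$. Let $s_1<\dots<s_m$ be their values of $|G|$, and put $s_0=0$. Give the $j$th failure the *label* $\sigma_j=1$ if it lies on the high side of $t_0$, and $\sigma_j=-1$ otherwise. The high side is the right for an increasing hazard and the left for a decreasing one. Put $V_j=\sigma_1+\dots+\sigma_j$.

**The likelihood ratio.** Like Banerjee (2008), we maximize the likelihood over step functions, but we use the symmetric grid $\{\pm s_j\}$. Let $\lambda_j$ and $\lambda_{-j}$ be the values on the $j$th cell of the high and low sides. The log-likelihood is
$$\sum_{j=1}^m\big\{\log\lambda_{\sigma_jj}-(s_j-s_{j-1})(\lambda_j+\lambda_{-j})\big\},\qquad \lambda_{-m}\le\dots\le\lambda_{-1}\le\lambda_1\le\dots\le\lambda_m. \tag{3.1}$$

Let $\ell(y)$ be the decrease in its maximum caused by the constraint $\lambda_{-1}\le e^y\le\lambda_1$. Both maxima can be computed by pooling adjacent violators. Explicitly,
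$$\ell(y)=\int_y^\infty d^++\int_{-\infty}^yd^-,\qquad 2d(y)=\max_{0\le j\le m}(x_j-V_j)-\max_{0\le j\le m}(-x_j-V_j), \tag{3.2}$$
where $x_j=j-2e^ys_j$.

To see this, write (3.1), up to a constant, as an integral over $\log u$ of the number of failures minus $u$ times the exposure in $\{\lambda>u\}$. Relative to the whole high side, the best such set gains $\frac12\max(x_j-V_j)$ by expanding, or $\frac12\max(-x_j-V_j)$ by contracting, with $x_j$ evaluated at $\log u$. The best sets can be chosen nested in $u$. The constraint forbids expansion above its level and contraction below it, which gives (3.2). Since $d$ is nonincreasing, $\ell$ is convex.

Now take a fixed number $k\ge1$ of independent samples, with sizes $n_i$ and hazard values $\theta_i$ at their points of interest. The parameter is $\psi=\sum c_i\log\theta_i$, for given $c_i\ne0$. The log hazard ratio has $c=(1,-1)$. The likelihood ratio statistic is
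$$\Lambda(x)=2\inf\Big\{\sum_i\ell_i(y_i):\ \sum_ic_iy_i=x\Big\}.$$

**Construction of confidence sets.**

1. In each sample, keep the labels and replace the gaps $s_j-s_{j-1}$ by independent exponential variables of mean $1/2$.
2. Let $\Lambda^*$ be the value of $\Lambda(0)$ for these resampled data, and let $q^*$ be its $(1-\alpha)$ quantile given the labels.
3. Report the interval $\mathcal I_\alpha=\{x:\Lambda(x)\le q^*\}$.

No parameter is estimated in these steps, and one critical value serves the whole inversion.

We use the following conditions on a sample. Their constants, and the direction of monotonicity, may differ between samples.

(i) The hazard is monotone in a known direction, $t_0>0$, $0<\theta=\lambda(t_0)<\infty$, and $\bar H$ is positive and continuous at $t_0$.

(ii) For some unknown $\beta>0$ and $b\ne0$, we have $\lambda(t_0+t)-\theta=b\,\mathrm{sgn}(t)|t|^\beta\{1+o(1)\}$ as $t\to0$. We then put $\epsilon=n^{-\beta/(2\beta+1)}$.

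(ii′) The hazard is constant near $t_0$. We then put $\epsilon=n^{-1/2}$.

To accommodate (ii′) we use a *stopped* version of the method. Before anything else is computed, it replaces $m$ by the largest $j\le m$ with $V_j\le(j\log j)^{1/2}$, or by 0 if there is none.

**Theorem 3.1.** *Let $\min n_i\to\infty$.*

(a) *If every sample satisfies* (i) *and* (ii), *then*
$$\sup_{0<\alpha<1}\big|P(\psi\in\mathcal I_\alpha)-(1-\alpha)\big|\to0,$$
*and for each $\alpha$ the length of $\mathcal I_\alpha$ is $O_p(\max_i\epsilon_i)$.*

(b) *For the stopped version, both conclusions hold if every sample satisfies* (i) *and either* (ii) *or* (ii′).

Subject to (i), the stopped version thus covers a piecewise analytic monotone hazard at every point other than its breakpoints. The user need not know which case applies.

**Accuracy of coverage.** For a rate we need one more condition.

(iii) For some odd integer $\beta$, the derivative $\lambda^{(\beta)}$ is Lipschitz near $t_0$ and is the first derivative that does not vanish at $t_0$. Near $t_0$, the censoring time has a hazard $\gamma$ that is either identically zero, or positive and Lipschitz.

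**Theorem 3.2.** *Suppose that every sample satisfies* (i) *and* (iii), *and that all $n_i$ are of order $n$. Put $\bar\beta=\max\beta_i$. For the unstopped method there is a constant $C$ such that*
$$\sup_{0<\alpha<1}\big|P(\psi\in\mathcal I_\alpha)-(1-\alpha)\big|\le C\,n^{-2/(2\bar\beta+1)}(\log n)^C .$$
*The bound is uniform over distributions satisfying the conditions with common neighbourhoods and common upper and positive lower bounds.*

When no first derivative vanishes, the error is $n^{-2/3}$ up to logarithms. Under these assumptions, the pivot $\mathbb D$ cannot achieve this even for one sample.

**Proposition 3.3.** *Let $k=1$, and let an increasing $\lambda$ satisfy* (i) *and* (iii) *with $\beta=1$. Then $\Lambda(\psi)\to_d\mathbb D$. Moreover, there are $x>0$, $a\ne0$ and increasing hazards $\lambda_n$, with $\lambda_n(t_0)=\lambda(t_0)$ and satisfying the conditions with common bounds, such that*
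$$P_{\lambda_n}\{\Lambda(\psi)\le x\}-P_\lambda\{\Lambda(\psi)\le x\}=\{a+o(1)\}\,n^{-1/3}.$$

**Remark.** In practice one draws $B$ resamples, with $(1-\alpha)(B+1)$ an integer, and uses the order statistic of that rank. This is $q^*$ at an independent beta-distributed level with mean $1-\alpha$. The coverage statements are uniform in the level, so they hold for fixed $B$.

**Unimodal and U-shaped hazards.** Suppose that the hazard is continuous and has one turning point, different from $t_0$. In the definition of the retained failures, replace $[0,\infty)$ by its part on the same side as $t_0$ of a consistent estimate of the turning point.

Away from $t_0$, the proofs of Theorems 3.1(a) and 3.2 use only that $\lambda-\theta$ has the correct sign and is bounded away from zero. This remains true slightly beyond the turning point. Hence Theorem 3.1(a) still holds. So does Theorem 3.2, provided that the estimate lies within any fixed distance of the turning point with probability $1-O(n^{-1})$.

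## 4. Other Monotone Function Problems

The construction of Lemma 2.1 can also be applied directly to a cumulative sum diagram. Centre the point of interest at 0. Let $f$ be nondecreasing on $[-a,a]$, with
$$f(s)-\theta=b\,\mathrm{sgn}(s)|s|^\beta\{1+o(1)\},\qquad b,\beta>0 .$$
Let $F_n(s)=\int_0^sf+M_n(s)$ be a càdlàg process with $F_n(0)=0$. Let $\hat\theta$ be the left slope at 0 of its greatest convex minorant. With $h=n^{-1/(2\beta+1)}$, assume the following.

(iv) The process $(n/h)^{1/2}M_n(h\,\cdot)$ converges weakly to $\tau W$, uniformly on compact sets. Here $\tau>0$, and a consistent estimate $\hat\tau$ is available.

(v) We have $E\sup_{|s|\le u}|M_n(s)|\le C(u/n)^{1/2}$ for $h\le u\le a$.

These conditions hold for the Grenander density estimator, after a change of sign, with $\tau^2$ equal to the density at the point. They also hold for isotonic regression with an equally spaced design and i.i.d. errors of variance $\tau^2$.

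With $B$ an independent Brownian motion, define
$$F_n^*(s)=\tfrac12\{F_n(s)+F_n(-s)\}+\hat\tau(2n)^{-1/2}\,\mathrm{sgn}(s)B(|s|).$$
Let $\hat\theta^*$ be the left slope at 0 of its greatest convex minorant.

**Theorem 4.1.** *Consider $k$ independent problems of this form satisfying* (iv) *and* (v), *with $\min n_i\to\infty$. Write $\theta,\hat\theta,\hat\theta^*$ for the corresponding vectors. Let $\Phi$ be continuously differentiable, with nonzero partial derivatives at $\theta$. Then*
$$P\big\{\nabla\Phi(\hat\theta)\cdot\hat\theta^*<\Phi(\hat\theta)-\Phi(\theta)\ \big|\ \text{data}\big\}$$
*converges in distribution to the uniform law on $(0,1)$.*

The conditional quantiles of $\nabla\Phi(\hat\theta)\cdot\hat\theta^*$ therefore give asymptotically exact one-sided and two-sided intervals for $\Phi(\theta)$, without knowledge of any $b_i$ or $\beta_i$.

## 5. Conclusion

Conditioning on the labels extends likelihood ratio inference without smoothing to comparisons of monotone hazards and to points of unknown flatness. Under the assumptions of Theorem 3.2, it also improves the worst-case accuracy of the one-sample method.

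The local antisymmetry in (ii) is essential to the argument. Kinks and turning points are not covered, and no uniformity is claimed as $t_0$ approaches a point of higher flatness. We have determined the order of the length of the intervals, but not its constant, and we report no simulations. A numerical comparison with the methods of Section 2 remains to be made.

## Appendix

A change of time unit translates $\ell$ and leaves the labels unchanged. We therefore take every $\theta_i=1$, so that $\psi=0$. For one sample, put
$$h=n^{-1/(2\beta+1)},\qquad N=nh=\epsilon^{-2},\qquad \Gamma_j=2s_j,\qquad R_j=j-\Gamma_j .$$
In (3.2) we then have $x_j=R_j-(e^y-1)\Gamma_j$.

Let $y^-(q)\le y^+(q)$ be the endpoints of $\{2\ell\le q\}$. The endpoints of $\{\Lambda\le q\}$ are the extreme values of
$$\sum_ic_i\,y_i^\pm(q_i) \tag{A.1}$$
over all signs and all $q_i\ge0$ with $\sum q_i=q$.

Let $N_\pm(s)$ count the failures with $|G|\le s$ on the high and low sides. Let $s\pm D_\pm(s)$ be the integral of $Y\lambda$ over the same times, and put $M_\pm(s)=N_\pm(s)-s\mp D_\pm(s)$. The functions $D_\pm$ are nonnegative and nondecreasing. The processes $M_\pm$ are increments of the usual counting process martingale $M$. At $s=s_j$,
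$$V_j=M_+-M_-+D_++D_-,\qquad R_j=M_++M_-+D_+-D_- . \tag{A.2}$$

We use the martingale central limit theorem and Bernstein's inequality for martingales freely (Andersen et al. (1993); Shorack and Wellner (1986)). The constants $c$ and $C$ may change from line to line.

**Lemma A.1.** *Assume* (i) *and* (ii). *There are constants $c,C_1,C_2$ such that, for $C_1\le z\le N^c$, the following hold with probability at least $1-C_1e^{-cz}$.*

(a) $\ell(0)\le z^{C_1}$.

(b) $|y^\pm(q)|\le C_1\epsilon(z^3+\sqrt q)$ *for* $0\le q\le cN$.

(c) *For $z\le w\le1/\epsilon$ and $|y|\le\epsilon w$, the maxima in* (3.2) *are attained only at indices $j\le w^{C_2}N$.*

*This applies both to the sample and to a resample, and after truncation at any index $J\ge N$.*

**Proof.** Outside an event of probability $Ce^{-cn}$, we have $Y\ge cn$ near $t_0$ and $\int_0^\infty Y\lambda\le2n$. Since $|G(t)|\le n|t-t_0|$, throughout the retained range
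$$D_\pm(s)\ge cs(s/n)^\beta,\qquad s\pm D_\pm(s)\le Cs .$$
For $s\le cn$ we also have $D_\pm(s)\le Cs(s/n)^\beta$.

The values $M_\pm(u)$, $u\le s$, are increments of $M$ within a deterministic interval on which its predictable variation is at most $Cs$. Apply Bernstein's inequality at $s=2^lN$, with deviation $z2^{l/6}\sqrt s$, and sum over $l\ge0$. With probability at least $1-Ce^{-cz}$,
$$\epsilon|M_\pm(s)|\le Cz(1+s/N)^{2/3}\quad\text{for all }s .$$
In the same way, a resample satisfies $\epsilon|R_j^*|\le Cz(1+j/N)^{2/3}$ for all $j$.

Put $v_j=s_j/N$ and $K=Cz^3$. By (A.2) and Young's inequality,
$$\epsilon(V_j\pm R_j)\ge cv_j^{1+\beta}-K,\qquad j\le CN(1+v_j)\qquad\text{for all }j, \tag{A.3}$$
$$\epsilon(V_j\pm R_j)\le K,\qquad v_j\ge1/4\qquad\text{for }j=\lceil N\rceil . \tag{A.4}$$
Averaging the two signs gives the same bounds for $\epsilon V_j$. The bound on $R^*$ gives $v_j^*\le C(1+v_j)$ and $j\le CN(1+v_j^*)$. Hence (A.3) and (A.4) hold for the resample too, with other constants.

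Both maxima in (3.2) are nonnegative. So (A.3) gives (c), together with $\epsilon|d(y)|\le w^C$ on the range in (c). For $0<|y|\le1$, (A.3) bounds one maximum from above and (A.4) bounds the other from below, giving
$$-2\epsilon\,\mathrm{sgn}(y)\,d(y)\ge|y|/(4\epsilon)-2K .$$
Thus the zeros of $d$ lie in $|y|\le8K\epsilon$. Integration gives (a) and (b). ∎

**Proof of Theorem 3.1.** *Samples satisfying* (ii). We have $G(t_0+hv)/N\to\bar H(t_0)v$, locally uniformly in probability. The processes $\epsilon M_\pm(Nv)$ therefore converge to independent Brownian motions. Both $\epsilon D_+(Nv)$ and $\epsilon D_-(Nv)$ converge to $\kappa v^{1+\beta}$, where
$$\kappa=|b|/\{(1+\beta)\bar H(t_0)^\beta\}.$$
By (A.2),
$$(\epsilon V_{\lfloor2Nv\rfloor},\ \epsilon R_{\lfloor2Nv\rfloor})\Rightarrow(\mathcal V,\mathcal R)=(2\kappa v^{1+\beta}+\sqrt2B_1,\ \sqrt2B_2),$$
with $B_1$ and $B_2$ independent Brownian motions. Resamples have the same $\mathcal V$ and independent copies of $\mathcal R$.

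By Lemma A.1(c), $\epsilon d(\epsilon w)$ converges, locally uniformly in $w$, to
$$\tfrac12\max_v\{\mathcal R(v)-2wv-\mathcal V(v)\}-\tfrac12\max_v\{-\mathcal R(v)+2wv-\mathcal V(v)\}. \tag{A.5}$$
The convergence is joint for the sample and any fixed number of resamples. The stopping rule does not alter it: $V_{\lceil KN\rceil}=O_p(\sqrt N)$ for every $K$, so the stopped index divided by $N$ tends to infinity.

*Samples satisfying* (ii′). Take $N=n$. Let $\bar s$ be the smaller of the integrals of $\bar H$ over the parts of the constant stretch on the two sides of $t_0$. Fix $\eta>0$. With probability tending to one:

- $D_\pm(s)=0$ for $s\le n(\bar s-\eta)$;
- $D_+(s)+D_-(s)\ge c_\eta n$ for every $s\ge n(\bar s+\eta)$ in the retained range.

Since $\sup|M|=O_p(\sqrt n)$, the stopped index $m$ satisfies $s_m/n\to\bar s$ and $D_\pm(s_m)=o_p(n)$.

Represent the failure count as a standard Poisson process evaluated at $\int_0^tY\lambda$. Donsker's theorem then gives the Brownian limits of $\epsilon M_\pm(nv)$, uniformly up to $s_m/n$. By (A.2), $D_\pm$ enter both maxima in (3.2) with nonpositive coefficients, for the sample and for a resample. Each maximum thus lies between the maxima computed without $D_\pm$ over $s\le n(\bar s-\eta)$ and over $s\le s_m$. Letting $\eta\downarrow0$ gives (A.5), with $\kappa=0$ and $v\in[0,\bar s]$.

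*Combining the samples.* By the law of the iterated logarithm at 0, the maximizers in (A.5) are positive. So (A.5) is strictly decreasing in $w$, from $+\infty$ to $-\infty$. Each $\ell_i(\epsilon_i\,\cdot)$ therefore converges to a coercive convex function with a unique zero.

Pass to a subsequence along which the direction of the vector $(c_i\epsilon_i)$ converges. For each $r$, the vector $(\Lambda(0),\Lambda_1^*,\dots,\Lambda_r^*)$ then converges in law. Its limiting coordinates are conditionally i.i.d. given the processes $\mathcal V_i$.

These coordinates have no ties. To see this, choose a sample with nonzero limiting weight. The limit statistic equals its version with $v$ restricted to $[0,K]$ for all large integers $K$; under (ii′), take $K=\bar s$. In that version, changing $\mathcal R(K)$ while keeping the bridge of $\mathcal R$ fixed translates the likelihood ratio curve. The curve is convex with a unique zero, so it takes each value at most twice. As $\mathcal R(K)$ is Gaussian and independent of the bridge, ties have probability zero.

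Let $U=P\{\Lambda^*<\Lambda(0)\mid\text{data}\}$. Exchangeability gives
$$EU^r=P\{\max_{l\le r}\Lambda_l^*<\Lambda(0)\}\to1/(r+1).$$
Thus $U$ is asymptotically uniform. The coverage statement follows from
$$\{U<1-\alpha\}\subset\{0\in\mathcal I_\alpha\}\subset\{U\le1-\alpha\}.$$
Finally, $q^*=O_p(1)$, and $y_i^\pm(q)=O_p(\epsilon_i)$ for each $q$. So (A.1) gives the length. ∎

For Theorem 3.2, put $L=\log n$ and write $\tilde O(x)$ for $O(xL^C)$. Call an event *negligible* if its probability is smaller than every power of $n^{-1}$. Under (iii) we have $\epsilon\le h$.

Use Lemma A.1 with $z=L^2$ and constants common to all samples, and set
$$q_0=2kz^{C_1},\qquad w=8C_1(z^3+\sqrt{q_0}),\qquad J=\lceil w^{C_2}N\rceil .$$

The next lemma needs some care, because the origin $t_0$ lies at a random amount of time on test. Put $t_-=t_0-3J/\{n\bar H(t_0)\}$ and condition on $Y(t_-)=n_0$. Apart from a negligible event, $n_0/\{n\bar H(t_0)\}\in[0.9,1.1]$. Let $p(t)=\bar H(t)/\bar H(t_-)$, and define $\bar t(s)$ and $\bar Y(s)$ by
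$$n_0\int_{t_0}^{\bar t(s)}p=s,\qquad \bar Y(s)=n_0\,p(\bar t(s)).$$

**Lemma A.2.** *Assume* (i) *and* (iii). *Consider the values of $G$ in $[-J,J]$ at failures and at censorings. Their conditional law is within total variation distance $\tilde O(h^2)$ of the law $\bar Q$ of independent Poisson processes with intensities $\lambda(\bar t(s))$ and $\gamma(\bar t(s))$.*

**Proof.** Fix a configuration $\omega$ in $[-J,J]$ and a value $r$ of $Y(t_0)$. They determine the number at risk $Y_r(s)$ and the time $t_r(s)=t_0+\int_0^s du/Y_r(u)$. Put $r'=Y_r(-J)$ and $\eta=\lambda+\gamma$. The joint density of $(r,\omega)$ is
$$\mathrm{Bin}\{r';n_0,p(t_r(-J))\}\ \frac{r'}r\ \Big[\prod_{\text{failures}}\lambda(t_r(s))\prod_{\text{censorings}}\gamma(t_r(s))\ \exp\Big\{-\int_{-J}^J\eta(t_r(s))\,ds\Big\}\Big]. \tag{A.6}$$
Indeed, in the original time scale the points left of $t_0$ carry the factor $r'!/r!$, while the Jacobian of $G$ for them is $(r'-1)!/(r-1)!$. On the right, the two factors cancel.

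Restrict attention to $\omega$ whose count on every subinterval is within $L\sqrt J$ of its $\bar Q$-mean. This excludes a negligible set. Also restrict to $|r'-\bar Y(-J)|\le L\sqrt J$. Then
$$Y_r-\bar Y=\tilde O(\sqrt N),\qquad t_r-\bar t=\tilde O(N^{3/2}/n^2)=\tilde O(h^2\epsilon).$$

Consider the logarithm of the ratio of the bracket in (A.6) to the density of $\bar Q$. Up to $\tilde O(h^4)$, it is a compensated Poisson integral with integrand $\tilde O(h^2\epsilon)$. For fixed $r$, the integrand is predictable as $|s|$ increases. Stop it when this bound fails, and apply Bernstein's inequality for each of the at most $n$ values of $r$. Off a negligible set, the ratio is $1+\tilde O(h^2)$.

Next,
$$r'/r=1+\eta(t_0)J/n_0+\tilde O(h^2). \tag{A.7}$$
Put $p_0=p(\bar t(-J))$. Linearizing $1/Y_r$ and $p$ gives
$$\Delta:=p(t_r(-J))-p_0=-\eta(t_0)n_0^{-2}\{J(r'-n_0p_0)+A(\omega)\}+\tilde O(h^3\epsilon),$$
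where $A(\omega)=\tilde O(N^{3/2})$ does not depend on $r'$. Since $1-p_0$ is of order $J/n$,
$$\frac{\mathrm{Bin}(r';n_0,p_0+\Delta)}{\mathrm{Bin}(r';n_0,p_0)}=1+\Delta\,\frac{r'-n_0p_0}{p_0(1-p_0)}+\tilde O(h^2).$$

Sum over the permitted $r'$. The term in $A(\omega)$ has mean zero, so the binomial factors in (A.6) add up to
$$1-\eta(t_0)J/n_0+\tilde O(h^2).$$
This cancels the first-order term in (A.7). The density of $\omega$ relative to $\bar Q$ is therefore at least $1-\tilde O(h^2)$ off a $\bar Q$-negligible set, which proves the lemma. ∎

Define $\rho$ and $\mu$ by requiring that the Poisson failure intensities at distance $u/2$, on the high and low sides, be $\{1+\rho(u)\}\{1\pm\mu(u)\}$. Under (iii),
$$\lambda'(t_0+t)=\beta b\,t^{\beta-1}+O(|t|^\beta),$$
with $\beta-1$ even. Also $\bar t'=n_0^{-1}\{1+\tilde O(h)\}$ and $\bar t''=O(n^{-2})$. Hence, on $[0,2J]$,
$$\rho=\tilde O(h\epsilon),\quad \rho'=\tilde O(h\epsilon^3),\quad \mu(u)\asymp\epsilon(u/N)^\beta,\quad \mu'=\tilde O(\epsilon^3),\quad \mathrm{Lip}(\mu')=\tilde O(\epsilon^5). \tag{A.8}$$

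Let $Q$ be the following law for the first $J$ folded failures. The increments $e_j=\Gamma_j-\Gamma_{j-1}$ are standard exponential, the labels have means $\mu(j)$, and all these variables are independent. Under $Q$, the resampling scheme draws exactly from the conditional law given the labels. Bernstein's inequality gives (A.3) and (A.4) under $Q$, so Lemma A.1 applies to it.

For the function $d$ computed from these $J$ points, put
$$\delta=N^{-1}\,\mathrm{ess\,inf}\big\{-2d'(y):\ |y+\log(\Gamma_J/J)|\le2\epsilon w\big\}.$$
This quantity is unchanged when all the gaps are multiplied by a constant.

**Lemma A.3.** *Uniformly in $x\ge0$, we have $Q(\delta\le x)=\tilde O(x+\epsilon^2)$.*

**Proof.** We may assume that $x\le1/8$. Off a negligible event, $\Gamma_J\ge N/2$ and the range of $y$ above lies in $[-3\epsilon w,3\epsilon w]$.

Index the counts by $u=2s$. The two maxima in (3.2) are those of
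$$X_+(u)=e^yu-2N_+(u),\qquad X_-(u)=2N_-(u)-e^yu$$
over the grid $\{\Gamma_j\}$. Moreover, $-2d'(y)$ is $e^y$ times the sum of the two maximizers.

The maximizers are monotone in $y$. So $\delta\le x$ implies that the first maximizers of $X_+$ at $y=-3\epsilon w$ and of $X_-$ at $y=3\epsilon w$ are both at most $2xN$. Changing a label from $-1$ to $1$ can only move them earlier. We may therefore take the labels i.i.d. with mean $\max\mu=\tilde O(\epsilon)$. Then $N_+$ and $N_-$ are independent Poisson processes, and the event implies, for both signs,
$$\sup_{[2xN,\,N/2]}X_\pm\le\sup_{[0,\,2xN]}X_\pm+2. \tag{A.9}$$

A process of this form with mean slope at least $-a$ stays below $x_0\ge0$ on $[0,T]$ with probability at most $C(1+x_0)(T^{-1/2}+a)$. To verify this, reduce $T$ to $a^{-2}$ if necessary, and apply optional stopping at the exit from $[-\sqrt T,x_0]$.

Use this bound from time $2xN$, with $a=\tilde O(\epsilon)$ and $T=N/4$. The required $x_0$ has mean $\tilde O(1+\sqrt{xN})$. Each event in (A.9) thus has probability $\tilde O(\epsilon+\sqrt x)$, and the two events are independent. ∎

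**Proof of Theorem 3.2.** When samples are combined, $h$ and $\epsilon$ denote their largest values, and $Q$ denotes the product law.

*Step 1: truncation.* By Lemma A.1 and (A.1), off a negligible event, $\Lambda(0)$ and $\Lambda^*$ are at most $q_0$ and are unchanged by truncating each sample at its $J$. By Markov's inequality, off another negligible event, the conditional laws of the truncated and untruncated $\Lambda^*$ differ by at most $1/n$. This changes the level by at most $1/n$.

It therefore suffices to treat the truncated method, uniformly in $\alpha$. Let $q$ be its critical value, which depends only on the labels, and put $\phi=1\{\Lambda(0)>q\}$.

*Step 2: the level under $Q$.* Multiplying the gaps of one sample by a constant translates $\Lambda$. Given the labels and the normalized gaps, $\Gamma_J$ has a gamma density. As $\Lambda$ is convex with infimum 0, the conditional law of $\Lambda(0)$ has no positive atoms.

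The same argument excludes an atom at 0 when every $d_i$ has a unique zero. Off a negligible event, uniqueness can fail only if some $\delta_i=0$. By Lemma A.3,
$$E_Q\phi=\alpha+\tilde O(\epsilon^2). \tag{A.10}$$

*Step 3: the departure from $Q$.* For one sample, the log density of the first $J$ folded Poisson points relative to $Q$ is
$$\sum_j\log\{1+\rho(\Gamma_j)\}-\int_0^{\Gamma_J}\rho+\sum_j\log\big[1+\xi_j\{\mu(\Gamma_j)-\mu(j)\}\big],$$
where $\xi_j=\sigma_j/\{1+\sigma_j\mu(j)\}$. Under $Q$, the $\xi_j$ are bounded, centred and independent of the gaps. Off a negligible event, $\max|R_j|=\tilde O(\epsilon^{-1})$.

By (A.8), the first two terms equal $\sum\rho(\Gamma_{j-1})(1-e_j)+\tilde O(h^2)$. Replacing $\rho(\Gamma_{j-1})$ by $\rho(j)$ adds a martingale of size $\tilde O(h\epsilon)$.

In the last term, the quadratic part of the logarithm sums to $\tilde O(\epsilon^2)$. Also $\mu(\Gamma_j)-\mu(j)=-\mu'(j)R_j+\tilde O(\epsilon^3)$. Multiplied by the centred $\xi_j$, these remainders sum to $\tilde O(\epsilon^2)$.

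Thus, off a negligible event, the log density is $\mathcal H(R)+\tilde O(h^2)$, where
$$\mathcal H(R)=\sum_j\rho(j)(R_j-R_{j-1})-\sum_j\xi_j\mu'(j)R_j=\tilde O(h).$$
The functional $\mathcal H$ is linear in $R$ and has mean zero under $Q$. In particular, the Poisson law gives mass $1-\tilde O(h^2)$ to the set where the expansion holds. Summing $\mathcal H$ over the samples and using Lemma A.2, we obtain
$$E\phi=E_Q\phi+E_Q(\phi\mathcal H)+\tilde O(h^2). \tag{A.11}$$

*Step 4: cancellation.* By Komlós, Major and Tusnády (1976), a walk with centred standard exponential steps can be coupled with Brownian motion so that their maximal distance over $J$ steps exceeds $C\log J+x$ with probability at most $Ce^{-cx}$. Couple $R$ with a Brownian motion, and a copy $R'$ with its negative, independently of the labels. Then $\max|R_j+R_j'|\le L^2$ off a negligible event. Do this in every sample, and let $\phi'$ and $\mathcal H'$ be computed from $R'$.

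Summation by parts in the first sum defining $\mathcal H$, and Bernstein's inequality in the second, give $\mathcal H+\mathcal H'=\tilde O(h\epsilon)$. Now
$$2E_Q(\phi\mathcal H)=E\{(\phi-\phi')\mathcal H\}+E\{\phi'(\mathcal H+\mathcal H')\}.$$
In view of (A.10) and (A.11), it remains to prove that
$$P(\phi\ne\phi')=\tilde O(\epsilon). \tag{A.12}$$

We may replace $q$ by $\min(q,q_0)$. Consider one sample and $|y|\le\epsilon w$. The value of $x_j$ computed from $R$ at $y$, and that computed from $R'$ at $-y$, have sum $\tilde O(1)$. The expression for $d$ in (3.2) is odd in $(x_j)$ and Lipschitz in the maximum norm. Hence
$$-d_{R'}(-y)=d_R(y)+\tilde O(1).$$

On this range, $d_R$ has slope at most $-\delta N/2$. For a suitable $C$, put $\zeta=L^C\epsilon^2/\delta$. By Lemma A.3, $\zeta\le\epsilon$ except with probability $\tilde O(\epsilon)$. In that case
$$d_R(y+\zeta)\le-d_{R'}(-y)\le d_R(y-\zeta),\qquad |y|\le\epsilon w/2 .$$

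The endpoints $y^\pm$ are monotone in $d$ and equivariant under translation. At levels up to $q_0$ they lie in $|y|\le\epsilon w/8$. So $|y^\pm_{R'}+y^\mp_R|\le\zeta$ at all those levels. By (A.1), $\phi\ne\phi'$ then requires an endpoint of $\{\Lambda\le q\}$ to lie within $\sum|c_i|\zeta_i$ of 0.

Take the sample with the largest $\epsilon_i$, and condition on all the unprimed variables except the common scale $\Gamma_J$ of its gaps. This fixes $q$ and every $\zeta_i$. Each endpoint is a constant minus $c_i\log\Gamma_J$, and $\log\Gamma_J$ has density at most $C\sqrt J=\tilde O(1/\epsilon)$. The conditional probability of the last event is therefore at most
$$\min\Big(1,\ L^C\sum_i\epsilon_i/\delta_i\Big).$$
By Lemma A.3, its expectation is $\tilde O(\epsilon)$. This proves (A.12). All constants depend only on the bounds in the assumptions, which gives the uniformity. ∎

**Proof of Proposition 3.3.** After Brownian scaling, the limit (A.5) becomes
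$$d(u)=\min_{s\ge0}\{W(s)+s^2-us\}-\min_{s\le0}\{W(s)+s^2-us\}.$$
Denote the two minimizers by $\tau_+(u)$ and $\tau_-(u)$, so that $-d'=\tau_+-\tau_-$. The region between the graphs of $g$ and $g^0$ consists of the points $(s,u)$ with $u$ between 0 and $g(0)$ and $\tau_-(u)<s<\tau_+(u)$. Integration by parts gives
$$\mathbb D=2\int_0^\infty d^++2\int_{-\infty}^0d^-,$$
which is the limit of $\Lambda(0)$.

Let $\chi\ge0$ be smooth and nonzero, with compact support in $(0,\infty)$. Put
$$\lambda_n(t)=\lambda(t)\big[1+h^2\chi\{(t-t_0)/h\}\big],\qquad h=n^{-1/3}.$$
For large $n$, these hazards have the required properties. The likelihood ratio is the Doléans exponential of $hS_n$, where $S_n=h\int\chi\{(t-t_0)/h\}\,dM(t)$ has bounded predictable variation. So it equals $1+hS_n+O(h^2)$ in $L_2$.

The variables $S_n$ converge jointly with $\Lambda(0)$. At continuity points $x$ of $\mathbb D$, the difference in the proposition is therefore
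$$h\,E\Big[1\{\mathbb D\le x\}\int\tilde\chi\,dW\Big]+o(h),$$
where $\tilde\chi$ is a fixed rescaling of $\chi$. Integrating over $x$, it suffices to make $E(\mathbb D\int\tilde\chi\,dW)$ nonzero.

Adding $t\tilde\chi$ to the drift changes $d(u)$ at rate $\int_{\tau_-(u)}^{\tau_+(u)}\tilde\chi$. It changes $g$ and $g^0$ by at most $|t|\sup\tilde\chi$, which justifies differentiation under the expectation. The Cameron–Martin formula gives
$$E\Big(\mathbb D\int\tilde\chi\,dW\Big)=2\int\tilde\chi(s)\,E\{g(s)-g^0(s)\}\,ds .$$

By stationarity and symmetry, $Eg(s)=2s$. On the other hand, $Eg^0(s)\ge P\{\tau_+(1)<s\}$. A Brownian motion on $[0,1]$ attains its minimum before $s$ and ends above 1 with probability at least $c\sqrt s$. By Girsanov's theorem and Hölder's inequality, $W(v)+v^2-v$ does so with probability at least $cs^{3/4}$. It then stays positive with probability bounded away from zero.

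Hence $Eg^0(s)>2s$ for small $s>0$. Taking the support of $\chi$ close enough to 0 completes the proof. ∎

**Proof of Theorem 4.1.** For one problem, $(n/h)^{1/2}\{F_n(hv)-\theta hv\}$ converges to
$$X(v)=\tau W(v)+b|v|^{1+\beta}/(1+\beta).$$
Jointly, each $(n/h)^{1/2}F_n^*(hv)$ converges to $X^e$ plus an independent copy of $X^o$. As in Lemma 2.1(a), these limits are conditionally i.i.d. given $X^e$.

Subtract $uv$ from each process. Their drifts are bounded below by $c|v|^{1+\beta}-|uv|$. Condition (v) and Markov's inequality on dyadic shells therefore make their minimizers tight. The limiting minimizers are almost surely unique (Kim and Pollard (1990, Lemma 2.6)) and different from 0.

The slope of the minorant at 0 is at most $u$ when the minimizer is positive, and at least $u$ when it is negative. The argmin theorem thus gives joint convergence of $(\hat\theta-\theta)/h^\beta$ and any fixed number of copies of $\hat\theta^*/h^\beta$.

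Divide $\Phi(\hat\theta)-\Phi(\theta)$ and its resampled versions by $\max_i h_i^{\beta_i}$. Apply the delta method along a subsequence on which the relative rates converge. The limits are conditionally i.i.d. They have no ties, by the bridge argument in the proof of Theorem 3.1, since adding a linear function to $X^o$ shifts the slope. The moment computation in that proof gives the uniform limit. ∎
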